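# Semantic Bootstrapping: A Worst-Case Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract**—Semantic bootstrapping extracts *isA* pairs in rounds, using the pairs found so far to decide how much of each sentence to trust. Wu, Li, Wang, and Zhu showed, under two probabilistic assumptions, that it is expected to stop after $O(\log|\Gamma|)$ rounds, where $\Gamma$ is the output. We remove both assumptions and the dependence on $|\Gamma|$ in the following setting: super-concepts are unambiguous, a boundary sub-concept must account for a fraction $\epsilon$ of the known pairs of its super-concept, and a fixed fraction of each concept's sentences begin with an unambiguous candidate. The number of rounds is then $O(\epsilon^{-1}\log\epsilon^{-1})$ on every corpus, whatever its size. We determine the worst case up to an additive $O(\epsilon^{-1/2})$. With ambiguous super-concepts, a bound of the same order holds once every productive sentence has yielded a pair, but reaching that point can take $\Omega(|\Gamma|)$ rounds. In that setting, only the first of the two earlier assumptions is needed for a logarithmic bound, and the leading coefficient is at least halved.

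**Index Terms**—Algorithm, information extraction, semantic bootstrapping, worst-case analysis

## 1 Introduction

Large taxonomies are built by reading the same corpus many times. In *syntactic bootstrapping* [4], [5], each pass learns new extraction patterns. In *semantic bootstrapping*, introduced with Probase [2], the patterns are fixed, and each pass uses the pairs already extracted to interpret more text. Consider the sentence

"$\cdots$ metals such as *osmium*, *niobium*, *iron*, and the tools made from them $\cdots$"

The pattern does not say where the list of metals ends. Once (*metal*, *iron*) is well established, however, the extractor accepts everything up to *iron*. The new pairs may in turn unlock other sentences.

Every round scans the corpus, so the number of rounds governs the cost. The best guarantee we know of is Theorem 1 of Wu, Li, Wang, and Zhu [1]. It says that the extraction is expected to end after

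$$\lceil\log_{1/\gamma}|\Gamma|\rceil+1\ \text{ rounds},\qquad \gamma=\tfrac12(1+q),\quad q=1-\theta, \tag{1}$$

where $\Gamma$ is the multiset of extracted pairs. Their analysis focuses on sentences whose super-concept is unambiguous, and it makes two assumptions:

- Each sub-concept extracted in the last round independently becomes a new boundary of a given sentence with probability $\theta$.
- The new boundary is uniformly distributed over the rest of the list.

The algorithm is deterministic, so one can ask what it guarantees without these assumptions. In this paper, we show that the guarantee is stronger than (1).

Let $\epsilon\in(0,\frac12)$ be the algorithm's threshold on the relative frequency $p(y|x)$. Suppose that super-concepts are unambiguous and that, for each of them, at least a fraction $\rho$ of the sentences start their list with an unambiguous term. We prove that on *every* such corpus the number of rounds is at most

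$$U(\epsilon,\rho)=\log_{1/\beta}\frac1{\rho\epsilon}+\Big\lceil\frac1\epsilon\Big\rceil+1, \tag{2}$$

where

$$\beta=\max\big\{(1-(b+1)\epsilon)^{1/b}\ :\ b\in\mathbb Z,\ b\ge1,\ (b+1)\epsilon<1\big\}. \tag{3}$$

This bound involves neither the number of sentences nor their lengths. For every $\epsilon$ and $\rho$, some corpus attains it up to an additive $O(\epsilon^{-1/2})$.

We also treat ambiguous super-concepts. These can force linearly many rounds, so some hypothesis is then unavoidable. A weak form of the first assumption above suffices. For fixed $\epsilon$ and $\theta$, it gives at most $\frac12\log_{1/\gamma}A+O(1)$ expected rounds, where $A\le|\Gamma|$ bounds the number of productive sentences that yield nothing in the first round.

## 2 Semantic Bootstrapping

We first describe the algorithm of [1] in the form needed for the proofs.

### 2.1 Problem Formulation

A sentence $s$ matching a Hearst pattern [3] has a set $X_s$ of candidate super-concepts and a list $Y_s=(y_1,\dots,y_n)$ of distinct candidate sub-concepts. The list is ordered by distance from the pattern keywords. We call a term *compound* if it is ambiguous because it contains "and" or "or". We call $s$ *seeded* if $y_1$ is not compound.

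Let $\Gamma_i$ be the multiset of pairs extracted in rounds $1,\dots,i$, with $\Gamma_0=\emptyset$. Each position of each sentence is counted at most once. For the current multiset, $n(x,y)$ is the multiplicity of $(x,y)$, and $n(x)=\sum_y n(x,y)$.

As in [1], $S$ is the set of *productive* sentences, those that eventually yield a pair. A superscript $x$, as in $S^x$ or $\Gamma_i^x$, restricts to the super-concept $x$. We write $T$ for the last round that extracts a pair.

### 2.2 The Algorithm

**Algorithm 1** (*isA* extraction [1]). In round $i=1,2,\dots$, do the following.

1. Apply *DetectSuper*, using $\Gamma_{i-1}$, to the sentences whose super-concept is undecided.
2. Apply *DetectSub*, using $\Gamma_{i-1}$, to all sentences whose super-concept is now decided.
3. Stop if nothing new was extracted. Otherwise add the new pairs to $\Gamma_{i-1}$ to obtain $\Gamma_i$.

### 2.3 Super-Concept Detection

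A sentence is *unambiguous* in round $i$ if $|X_s|=1$ or if *DetectSuper* has chosen its super-concept in that round or earlier. As in the analysis of [1], each productive sentence belongs to one set $S^x$, so the choice is kept. Our upper bounds use nothing else about *DetectSuper*. We recall its actual rule in Section 4.3.

### 2.4 Sub-Concept Detection

Call $y$ *frequent* for $x$ if $n(x)>0$ and

$$p(y|x)=\frac{n(x,y)}{n(x)}\ge\epsilon .$$

Given a sentence with super-concept $x$, *DetectSub* finds the last frequent candidate $y_k$, called the *boundary*. It extracts those of $(x,y_1),\dots,(x,y_k)$ that it has not yet taken from this sentence. If no candidate is frequent and the sentence is seeded, it uses $k=1$. We call this the *default rule*.

**Remark 1.** Section 2.4 of [1] writes $n(x)$ as a sum over $y_1,\dots,y_n$. We take the sum over all sub-concepts of $x$, as the identity $p(y|x)=p(x,y)/p(x)$ used there requires. This matters; see Section 5.

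## 3 Efficiency

The analysis in [1] shows that the *remaining* pairs shrink in expectation. We show instead that the *extracted* pairs must grow geometrically for the iteration to continue, and that the room for such growth is limited.

Throughout, $0<\epsilon<\frac12$. Table 1 collects the notation.

**TABLE 1. Notation Used in the Analysis**

| Notation | Description |
|---|---|
| $h$ | $\lceil1/\epsilon\rceil$ |
| $\beta$, $B$ | The maximum in (3), and a value of $b$ attaining it |
| $R$ | A round in which all sentences of $S$ are unambiguous |
| State $j$ | The multiset $\Gamma_{R+j-1}$, for $j\ge1$ |
| $n_j(y)$, $N_j$ | $n(x,y)$ and $n(x)$ in state $j$, for a fixed $x$ |

### 3.1 The Growth Rate

**Lemma 1.** *We have $\beta^B=1-(B+1)\epsilon$, $\ln(1/\beta)\ge\epsilon$, and*

$$1-\beta^{\ell-1}\le\epsilon\ell\quad\text{for every integer }\ell\ge1. \tag{4}$$

*Moreover, $B+1/(B\epsilon)=O(\epsilon^{-1/2})$, and $\ln(1/\beta)=\epsilon+\sqrt2\,\epsilon^{3/2}+O(\epsilon^2)$ as $\epsilon\to0$.*

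**Proof.** The first identity is the definition of $B$. Inequality (4) is trivial if $\ell=1$ or $\epsilon\ell\ge1$. Otherwise it follows by taking $b=\ell-1$ in (3).

Since $-\ln(1-u)\ge u+u^2/2$ for $0\le u<1$,

$$\ln(1/\beta)\ge\epsilon+\frac\epsilon B+\frac{B\epsilon^2}2\ge\epsilon+\sqrt2\,\epsilon^{3/2}. \tag{5}$$

For small $\epsilon$, the choice $b=\lceil\sqrt{2/\epsilon}\rceil$ in (3) gives

$$\ln(1/\beta)\le\epsilon+\frac\epsilon b+\frac{(b+1)^2\epsilon^2}{2b}+O(b^2\epsilon^3)=\epsilon+\sqrt2\,\epsilon^{3/2}+O(\epsilon^2).$$

Comparing with (5) yields $1/(B\epsilon)+B/2=O(\epsilon^{-1/2})$. When $\epsilon$ is bounded away from zero, this estimate follows from $1\le B<1/\epsilon$. □

### 3.2 A Boundary Works Only Once

Fix a super-concept $x$ with $S^x\neq\emptyset$, and let $R+t$ be the last round that extracts a pair for $x$. Round $R+j$ leads from state $j$ to state $j+1$.

Lemma 1 of [1] observes that the count of a new boundary must have changed in the preceding round. We need a stronger fact.

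**Lemma 2.** *After round $R$, the default rule extracts nothing. If $t\ge1$, there are distinct terms $u_1,\dots,u_t$ such that state $j$ is the first state in which $u_j$ is frequent for $x$.*

**Proof.** *DetectSub* is applied to every sentence of $S$ in round $R$. Each seeded sentence has therefore yielded its first candidate by the end of that round. This proves the first claim.

Suppose that a round after $R$ extracts nothing for $x$. The next round sees the same counts for $x$ and the same sentences $S^x$, so it extracts nothing either. Hence each round $R+j$ with $1\le j\le t$ extracts a pair for $x$.

Choose a sentence that yields such a pair, and let $u_j$ be its boundary. In state $j$, the term $u_j$ is frequent and has an unextracted occurrence.

If a term is frequent in state $j'$, then every sentence of $S^x$ containing it is extracted at least up to that term in the next round. All its occurrences are thus present in state $j'+1$. It follows that $u_j$ is not frequent in any state $j'<j$. In particular, the $u_j$ are distinct. □

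Note that $N_1=|\Gamma_R^x|>0$. If $t\geq1$, this holds because $u_1$ is frequent. Otherwise $\Gamma_R^x=\Gamma^x\ne\emptyset$.

### 3.3 The Number of Extracted Pairs

By Lemma 2, every further round needs a fresh term that holds an $\epsilon$ share of the pairs. The next lemma measures the cost of supplying these terms.

**Lemma 3.** *If $t\ge h$, then $N_t\ge\beta^{-(t-h)}N_1$.*

**Proof.** For $j,r\ge1$, put $w_j=\min\{1,\beta^{j-h}\}$ and $W_r=\sum_{j\ge r}w_j$. The $w_j$ are nonincreasing. Since $w_{j+1}\ge\beta w_j$, we have $W_{r+1}\ge\beta W_r$. Also,

$$W_1=h+\frac{\beta}{1-\beta},\qquad W_{t+1}=\frac{\beta^{t+1-h}}{1-\beta}. \tag{6}$$

We estimate $\Phi=\sum_{j=1}^t w_j\,n_j(u_j)$ in two ways. Let $D_1=N_1$, and let $D_r=N_r-N_{r-1}$ for $r\ge2$. Since $u_j$ is frequent in state $j$,

$$\Phi\ge\epsilon\sum_{j=1}^tw_jN_j=\epsilon\sum_{r=1}^tD_rW_r-\epsilon N_tW_{t+1}. \tag{7}$$

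For the upper estimate, view $\Phi$ as a sum over extracted occurrences. An occurrence of $u_j$ that is present in state $j$ contributes $w_j$, and every other occurrence contributes zero. The $u_j$ are distinct, so no occurrence contributes twice. The occurrences in state 1 therefore contribute at most $N_1$.

Now let $2\le r\le t$. Group the $D_r$ occurrences that first appear in state $r$ by sentence, and consider a group of size $\ell$. Its members can contribute only as occurrences of terms $u_j$ with $j\ge r$.

The last member is a boundary, so it is frequent in state $r-1$. By Lemma 2, it is not such a term. The other $\ell-1$ members are distinct terms, so the group contributes at most

$$w_r+\dots+w_{r+\ell-2}=W_r-W_{r+\ell-1}\le(1-\beta^{\ell-1})W_r\le\epsilon\ell W_r,$$

where the last step is (4). Summing over all groups gives

$$\Phi\le N_1+\epsilon\sum_{r=2}^tD_rW_r. \tag{8}$$

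Together, (7) and (8) give $N_tW_{t+1}\ge N_1(W_1-1/\epsilon)$. By (6) and $h\ge1/\epsilon$, this implies $N_t\beta^{t-h}\ge N_1$. □

### 3.4 The Convergence Rate of Algorithm 1

We can now prove the main result.

**Theorem 1.** *On any corpus, if all sentences of $S$ are unambiguous in round $R$, then*

$$T\le R+\lceil1/\epsilon\rceil+\log_{1/\beta}G,\qquad G=\max\left\{1,\ \max_x\frac{\min\{|\Gamma^x|,\ |S^x|/\epsilon\}}{|\Gamma_R^x|}\right\}. \tag{9}$$

*In particular, if they are all unambiguous from the first round, then:*

1. *$T\le U(\epsilon,\rho)$, provided that at least a fraction $\rho>0$ of every $S^x$ is seeded;*
2. *$T\le\log_{1/\beta}|\Gamma|+\lceil1/\epsilon\rceil+1$, with no condition on the seeded fraction.*

**Proof.** Fix $x$. We must show that $t\le h+\log_{1/\beta}G$, so assume $t\ge h$.

A term occurs at most once in a list. Hence $\epsilon N_t\le n_t(u_t)\le|S^x|$. Also $N_t\le|\Gamma^x|$. Lemma 3 now gives $\beta^{-(t-h)}\le N_t/N_1\le G$, which proves (9).

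If $R=1$, each seeded sentence yields one pair in round 1. In case 1 we get $|\Gamma_1^x|\ge\rho|S^x|$, so $G\le1/(\rho\epsilon)$. Case 2 follows from $G\le|\Gamma|$. □

**Example 1.** Let $\epsilon=0.1$. Then $B=3$ and $\beta=0.6^{1/3}\approx0.843$. If all sentences are unambiguous and seeded, no corpus needs more than 24 rounds. If only half the sentences of each concept are seeded, the bound is 28.

### 3.5 Ambiguous Super-Concepts

Theorem 1 also applies when sentences are resolved gradually. Put

$$L(\epsilon)=\lceil1/\epsilon\rceil+\log_{1/\beta}(1/\epsilon).$$

**Corollary 1.** *On any corpus, let $F$ be the last round in which some sentence yields its first pair. Then $F\le T\le F+L(\epsilon)$.*

**Proof.** The lower bound is immediate. For the upper bound, take $R=F$ in Theorem 1. Then $|\Gamma_F^x|\ge|S^x|$, so $G\le1/\epsilon$. □

The first assumption of [1] gives a sentence a chance of at least $\theta$ of advancing in each round [1, Eq. (6)]. The proof of Lemma 2 there applies this chance to all of $S^x$. One may therefore read the assumption as covering ambiguous sentences too.

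Let $A_i$ be the number of sentences of $S$ that have yielded nothing by the end of round $i$. That reading implies

$$E[A_{i+1}]\le q\,E[A_i]\qquad(i\ge1). \tag{10}$$

Condition (10) concerns only the first pair of each sentence. It requires neither independence nor a uniformly distributed boundary.

**Corollary 2.** *Suppose that (10) holds with $q=1-\theta\in(0,1)$, and that $E[A_1]\le A$, where $A\ge1$. Then*

$$E[T]\le\lceil\log_{1/q}A\rceil+1+1/\theta+L(\epsilon).$$

**Proof.** For $i\ge1$, we have $\Pr(F>i)=\Pr(A_i\ge1)\le q^{i-1}A$. With $k=\lceil\log_{1/q}A\rceil$,

$$E[F]\le k+1+\sum_{i\ge k+1}q^{i-1}A\le k+1+1/\theta .$$

Now apply Corollary 1. □

Since $\gamma=(1+q)/2\ge\sqrt q$, we have $\log_{1/q}A\le\frac12\log_{1/\gamma}A$. Also $A_1\le|S|\le|\Gamma|$. For fixed $\epsilon$ and $\theta$, Corollary 2 thus at least halves the leading term of (1), under a weaker hypothesis.

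## 4 Tightness

We next show that Theorem 1 leaves little room for improvement. We build a corpus that accounts for both the term $1/\epsilon$ and the logarithmic term. We then show that the term $R$ cannot be dropped.

### 4.1 A Slow Corpus

The corpus runs in two stages. In the first, about $1/\epsilon$ terms start just below the threshold and push one another over it. In the second, each sentence that advances does so by $B+1$ positions, which is the equality case of (4).

**Lemma 4.** *For every $\epsilon\in(0,\frac12)$ and every integer $K\ge0$, there is a corpus with a single, unambiguous super-concept such that*

$$T=h-B+K\qquad\text{and}\qquad|\Gamma|=\Theta_\epsilon(\beta^{-K}).$$

*If $K=0$, all sentences are seeded. If $0<\rho\le1$ and*

$$K+B+\frac1{B\epsilon}\le\log_{1/\beta}\frac1{\rho\epsilon}, \tag{11}$$

*then at least a fraction $\rho$ of the sentences are seeded.*

**Proof.** We first allow sentences to have real multiplicities, called weights. Step 5 converts them to integers.

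*Step 1: Parameters.* Let $g=h-B-1$. Then $g\ge1$ and $(g+B)\epsilon<1$. The terms are $f$, $a_1,\dots,a_g$, and $z_1,\dots,z_{K+B}$. We also write $a_{g+1}$ for $z_1$. The compound terms are exactly the $z_k$ with $k>B$.

For integers $j$, set $C_j=\beta^{-j}/(B+1)$ and $c_j=C_j-C_{j-1}$. Let $\epsilon'=(1-\beta^{B-1})/(B+1)$. Since $1-\beta^B=(B+1)\epsilon$, we have $\epsilon'<\epsilon$ and

$$C_{i-1}-C_{i-B-1}=\epsilon\beta^{1-i},\qquad C_{i-1}-C_{i-B}=\epsilon'\beta^{1-i}. \tag{12}$$

For a small $\delta>0$, define

$$d_j=2\delta(1-2\epsilon)^{-j}\quad(j\ge0),\qquad \nu_j=1-\frac\delta\epsilon-2\sum_{k=j}^gd_k\quad(1\le j\le g+1).$$

As $2\epsilon d_k=d_k-d_{k-1}$, telescoping gives

$$(\epsilon\nu_1-\delta)+d_j=\epsilon\nu_{j+1}+\delta\qquad(1\le j\le g). \tag{13}$$

*Step 2: The sentences.* Start with the following *base lists*, all of which are seeded.

| List | Range | Weight |
|---|---|---|
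| $(a_1)$ | | $\epsilon\nu_1+\delta$ |
| $(a_j)$ | $2\le j\le g+1$ | $\epsilon\nu_1-\delta$ |
| $(z_k)$ | $2\le k\le B$ | $C_0-C_{k-B-1}$, which is at most $\epsilon'$ |
| *Link* $j$: $(f,a_{j+1},a_j)$ | $1\le j\le g$ | $d_j$ |
| $(f)$ | | Whatever makes the total weight $\nu_1$ |

Call $(f),(a_1),\dots,(a_g)$ the *carriers*, and let $J$ be their total weight. As $\delta\to0$, the weight of $(f)$ tends to a limit of at least $1-(g+B)\epsilon>0$. Likewise, $J$ tends to a limit of at least $1-B\epsilon=\beta^B+\epsilon$. We can therefore fix $\delta$, depending only on $\epsilon$, so that all weights are positive and

$$J\ge\beta^B+\epsilon/2,\qquad\epsilon'\le\epsilon\nu_1-\delta\le\epsilon-2\delta. \tag{14}$$

For $1\le i\le K$, define the *block* $Z_i=(z_{i+B},\dots,z_{i+1},z_i)$. *Tail* $i$ is the concatenation

$$Z_i\,Z_{i+B+1}\,Z_{i+2(B+1)}\cdots,$$

continued as long as the block index is at most $K$. Its terms are distinct. Give it weight $c_i$ if $i\le B+1$, and weight $c_i-c_{i-B-1}>0$ otherwise. The copies of $Z_i$ in all tails then have total weight $c_i$.

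Append tails to carriers, one tail per carrier, until either runs out. Any remaining tails form sentences of their own. These begin with a compound term, and they are the only unseeded sentences.

*Step 3: The first stage.* We claim that after round $j$, for $1\le j\le g+1$, the extracted occurrences are exactly the first terms of the base lists and the rest of links $1,\dots,j-1$. Their total weight is $\nu_j$.

For $j=1$ this is the default rule. Assume the claim for some $j\le g$. The only terms with unextracted occurrences are among $a_j,\dots,a_{g+1}$ and the $z_k$.

The count of $a_j$ is $\epsilon\nu_j+\delta$, by the table if $j=1$ and by (13) otherwise. Each of the other terms just listed has count at most $\epsilon\nu_1-\delta\le\epsilon\nu_j-\delta$, by the table and (14). So only $a_j$ is frequent among them. Its unextracted occurrences are at the end of link $j$. Round $j+1$ therefore extracts exactly the rest of that link, which proves the claim.

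By (13), the count of $z_1$ after round $g+1$ is $\epsilon\nu_{g+1}+\delta=\epsilon=C_0-C_{-B}$.

*Step 4: The second stage.* We claim that after round $g+i$, for $1\le i\le K+1$, the extracted occurrences are exactly those of the base lists and of $Z_1,\dots,Z_{i-1}$. Their total weight is

$$N=\nu_{g+1}+(B+1)(C_{i-1}-C_0)=\beta^{1-i}-\delta/\epsilon .$$

Step 3 gives the case $i=1$. Assume the claim for some $i\le K$. Only terms $z_k$ with $k\ge i$ have unextracted occurrences, and such a term has count $\max\{0,\,C_{i-1}-C_{k-B-1}\}$.

By (12), this count equals $\epsilon\beta^{1-i}=\epsilon N+\delta$ when $k=i$. When $k>i$, (12) and (14) bound it by

$$\epsilon'\beta^{1-i}\le\epsilon\beta^{1-i}-2\delta=\epsilon N-\delta .$$

So only $z_i$ is frequent among these terms. Its unextracted occurrences end the copies of $Z_i$, and everything preceding those copies has been extracted. Round $g+i+1$ therefore extracts exactly the copies of $Z_i$, which proves the claim.

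It follows that $T=g+K+1=h-B+K$. Every sentence is fully extracted, and the output has weight $\beta^{-K}-\delta/\epsilon$.

*Step 5: Integer multiplicities.* Let $Q$ be a large integer. Replace each base weight $w$ by $\lfloor Qw\rfloor$. In the weights of the tails, replace each $C_j$ by $\lfloor QC_j\rfloor$. Then attach tails to carriers as before. Each tail has multiplicity at least $Q\min\{c_1,c_{B+2}-c_1\}-2$, which is positive for large $Q$.

Each count or total in Steps 3 and 4 is a sum of $O_\epsilon(1)$ base weights and at most $B+1$ copies of one difference $C_j-C_{j'}$. After rounding, it differs from $Q$ times its former value by $O_\epsilon(1)$, uniformly in $K$. Every comparison with the threshold had a margin of at least $\delta$. Hence, for a sufficiently large $Q$ depending only on $\epsilon$, the run is unchanged and $|\Gamma|=\Theta_\epsilon(\beta^{-K})$.

*Step 6: The seeded fraction.* If $K=0$, there are no tails. Otherwise, let $M$ be the total weight of the tails before rounding. Each tail contains exactly one block with index in $[\max\{1,K-B\},K]$, so $M=C_K-C_{\max\{0,K-B-1\}}$. Using (4) with $\ell=B+2$, and then $\ln(1/\beta)\ge\epsilon$, we get

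$$M\le\beta^{-K}\,\frac{1-\beta^{B+1}}{B+1}\le\epsilon\beta^{-K}\,\frac{B+2}{B+1}\le\epsilon\beta^{-K}e^{1/B}\le\epsilon\beta^{-K-1/(B\epsilon)} .$$

Thus (11) and (14) give $\rho M\le\beta^B\le J-\epsilon/2$.

After rounding, there are $\hat M=QM+O_\epsilon(1)$ tails and $\hat J=QJ+O_\epsilon(1)$ carriers. So $\rho\hat M\le\hat J$ once $Q$ is large in terms of $\epsilon$. At least $\hat J$ sentences are seeded, while the number of unseeded ones is $\max\{0,\hat M-\hat J\}\le\hat J(1/\rho-1)$. The seeded fraction is therefore at least $\rho$. □

### 4.2 The Worst-Case Number of Rounds

Let $T^*(\epsilon,\rho)$ be the maximum of $T$ over all corpora in which super-concepts are unambiguous and at least a fraction $\rho$ of every $S^x$ is seeded.

**Theorem 2.** *Uniformly over $0<\epsilon<\frac12$ and $0<\rho\le1$,*

$$U(\epsilon,\rho)-O(\epsilon^{-1/2})\le T^*(\epsilon,\rho)\le U(\epsilon,\rho). \tag{15}$$

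*In particular, as $\epsilon\to0$,*

$$T^*(\epsilon,1)=\frac{1+\ln(1/\epsilon)}{\epsilon}-\sqrt{\frac2\epsilon}\,\ln\frac1\epsilon+O(\epsilon^{-1/2}). \tag{16}$$

*With no condition on the seeded fraction, there are arbitrarily large unambiguous corpora with $T\ge\log_{1/\beta}|\Gamma|-O_\epsilon(1)$. The base $1/\beta$ in Theorem 1 is thus optimal for every $\epsilon\in(0,\frac12)$.*

**Proof.** The upper bound in (15) is Theorem 1. For the lower bound, apply Lemma 4 with

$$K=\max\Big\{0,\ \Big\lfloor\log_{1/\beta}\frac1{\rho\epsilon}-B-\frac1{B\epsilon}\Big\rfloor\Big\}.$$

This gives $T\ge U(\epsilon,\rho)-2B-1/(B\epsilon)-2$, and Lemma 1 bounds the loss by $O(\epsilon^{-1/2})$.

Lemma 1 also gives $1/\ln(1/\beta)=1/\epsilon-\sqrt{2/\epsilon}+O(1)$, from which (16) follows. For the last claim, let $K\to\infty$ in Lemma 4. □

### 4.3 The Cost of Super-Concept Detection

For a list $(y,y')$, the *DetectSuper* of [1, Eqs. (4), (5)] gives a candidate super-concept $x$ the score

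$$\frac{(n(x,y)+\alpha)(n(x,y')+\alpha)}{n(x)+2\alpha},$$

where $\alpha>0$ is a smoothing parameter. It chooses the best candidate if the ratio of the two highest scores exceeds a threshold $\tau>1$.

**Theorem 3.** *For any fixed $\epsilon$, $\alpha$, and $\tau$, there are arbitrarily large corpora with $T=\Omega(|\Gamma|)$ in which every sentence is seeded and has $|X_s|\le2$ and $|Y_s|\le2$.*

**Proof.** Let $K\ge1$, $c=\lceil\alpha\tau^2\rceil$, and $H=\lceil(K+1)c\max\{1/\epsilon,\,1/(\tau-1)\}\rceil$. No term is compound. Writing a sentence as $(X_s,Y_s)$, take

- $H$ copies each of $(\{x\},(v))$ and $(\{x'\},(v))$;
- $c$ copies of $(\{x\},(y_1))$;
- $c$ copies of $s_j=(\{x,x'\},(y_{j+1},y_j))$, for each $1\le j\le K$.

We claim that for $1\le i\le K+1$, the multiset $\Gamma_i$ consists of $H$ copies each of $(x,v)$ and $(x',v)$, and $c$ copies each of $(x,y_1),\dots,(x,y_i)$. This holds for $i=1$, because the scores of $x$ and $x'$ are equal in the first round.

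Assume the claim for some $i\le K+1$. Then $H\le n(x)\le\tau H$, so $r=(H+2\alpha)/(n(x)+2\alpha)$ lies in $[1/\tau,1]$.

For $s_j$ with $j>i$, the ratio of the score of $x$ to that of $x'$ is $r$, so the sentence stays ambiguous. For $j\le i$, the ratio is at least $(1+c/\alpha)r>\tau$, so $x$ is chosen.

No $y_j$ is frequent, since $c<\epsilon H$. Only the default rule therefore applies to the $s_j$. If $i\le K$, it adds $c$ copies of $(x,y_{i+1})$. If $i=K+1$, it adds nothing.

Hence $T=K+1$, while $|\Gamma|=2H+(K+1)c=O(K)$. □

## 5 Discussion and Critiques

First, the corpus-independent bound relies on a threshold relative to *all* pairs of the concept. Take the list $(y_1)$ and the lists $(f_i,y_{i+1},y_i)$ for $1\le i\le K$. With an absolute threshold $n(x,y)\ge1$, the algorithm takes $K+1$ rounds to extract $3K+1$ pairs. The same happens if frequencies are normalized within each sentence. Lemma 2 also uses the end-of-round update of [1]. As in [1, Section 3.1], we treat every candidate before a boundary as extracted and do not model the splitting of compounds.

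Second, our comparisons with (1) are for fixed parameters and a growing corpus. For small $\epsilon$, the bound (2) is large, and it does not explain why the experiment in [1] needed only eleven rounds. By Theorem 2, such an explanation must use further properties of real text.

Third, we do not improve the precision bound of [1, Theorem 2]. That bound depends only on the first two rounds, and its assumptions cannot be removed in the same way. In the corpus of Lemma 4, declare the $z_k$ with $k>B$ invalid and all other terms valid. The first two rounds do not depend on $K$ and have precision 1. The number of valid pairs stays bounded as $K\to\infty$, so the overall precision tends to 0.

## 6 Related Work

Bootstrapping for relation extraction goes back to DIPRE [4] and Snowball [5]. Abney [6] and Haffari and Sarkar [7] analyzed the related Yarowsky algorithm through the objective functions that its variants optimize. Those analyses concern a different iteration.

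The closest work is [1], which analyzes the Probase algorithm [2]. The algorithm, the notion of a boundary, and the decomposition by super-concept come from these two papers. Our Lemma 2 builds on Lemma 1 of [1]. We know of no later improvement of (1).

Frequent terms are *heavy hitters* in the language of data streams. Charging changes among heavy hitters to geometric growth of the stream is a familiar idea there. Yi and Zhang [8] track heavy hitters with error $\epsilon$ in $O(\epsilon^{-1}\log n)$ phases, and they construct streams with $\Omega(\epsilon^{-1}\log n)$ changes. Our setting adds feedback, since new occurrences arrive only when a frequent term releases them. This constraint produces the rate $\beta$, while the seeds and the distinctness of candidates remove the dependence on $n$.

Finally, Theorem 2 answers a question of the same kind as the maximum running time problem in bootstrap percolation [9]. The process here differs in that its threshold rises as it runs.

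## 7 Conclusion

We gave a worst-case analysis of semantic bootstrapping with a relative frequency threshold $\epsilon$. When super-concepts are unambiguous and a fixed fraction of each concept's sentences are seeded, the number of rounds is bounded independently of the corpus, and we determined its maximum up to $O(\epsilon^{-1/2})$. On a general corpus, all but $O(\epsilon^{-1}\log\epsilon^{-1})$ rounds are spent waiting for some sentence to yield its first pair.
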